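# Adapting paths of reactive players against zero-determinant strategies, with a sharp threshold in donation games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated prisoner's dilemma, a positively correlated zero-determinant (ZD) strategy makes cooperation the best reply. Under a standard condition on the payoffs, it also leads a memory-one opponent to this reply through small selfish improvements. Such an opponent can condition on its own previous move. Here, we ask what happens to a *reactive* opponent, which may remember arbitrarily many moves of the ZD player but none of its own. We assume a discount factor $\delta$ and a ZD strategy whose probabilities lie strictly between 0 and 1.

In the donation game, suppose that the ZD strategy is itself reactive, and that it defects with probability $\alpha$ after cooperation and $\beta$ after defection. If $\beta\le2\alpha$, adaptation can stop only at unconditional cooperation. If $\beta>2\alpha$ and $\delta$ is close to 1, there are other strict local maxima with finite memory. The defection rates of the stationary strategies then fill exactly the interval from 0 to $1-\beta/[(1+\delta)(\beta-\alpha)]$, which is less than one half.

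In every prisoner's dilemma, we also give an explicit condition under which a slowly reacting ZD strategy leaves only unconditional cooperation. By contrast, ZD strategies near tit-for-tat have suboptimal strict local maxima when $T+S>2P$ and $\delta$ is close to 1.

## Keywords

Prisoner's dilemma, zero-determinant strategies, discount factor, adapting path, reactive strategies, imperfect recall

## 1 Introduction

In the repeated prisoner's dilemma (RPD), a zero-determinant (ZD) strategy enforces a linear relation between the two payoffs [1]. If the slope is positive, the strategy is called positively correlated (pcZD), and the opponent does best by always cooperating. This helps the ZD player only if the opponent finds that reply. Press and Dyson predicted that an opponent who climbs its own payoff would do so [1].

Chen and Zinger proved that every adapting path of a memory-one opponent reaches the maximum payoff when $2P<T+S<2R$ [2]. Miyagawa, Mamiya and Ichinose extended this theorem to discounted games [3]. Mirani and McAvoy showed that it fails outside this range of payoffs and for non-ZD strategies, and they observed that noise mitigates the failure [4]. Chen and Fu studied donation games in which the learner responds only to the co-player's last move, and found its payoff to be monotone against a class of ZD strategies [5].

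In all of these studies, the learner looks back one round. Strategies that respond only to the co-player are called reactive [6], and their longer-memory versions are now a standard model of reciprocity [7]. They raise a question that does not appear to have been studied. *Can a ZD player lead an opponent to cooperation if that opponent watches the ZD player for a long time but keeps no record of its own moves?*

We show that the answer depends on how the ZD player punishes, even in the range of payoffs covered by [2, 3]. For reactive pcZD strategies in the donation game with $\delta$ close to 1, the learner can be trapped exactly when a defection more than doubles the probability of punishment. We also determine every payoff at which the learner can be stationary. The traps are strict, so they survive small errors and any extension of the learner's memory of the ZD player. In general games, we show that two ZD strategies can enforce the same payoff relation although only one of them has traps. Throughout, the probabilities of the ZD strategy lie strictly between 0 and 1.

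A reactive player has imperfect recall, and its stationary strategies are multiselves equilibria [8, 9]. It is known that such equilibria can be inefficient, and general bounds for finite games are given in [10]. Our proofs borrow two ideas from repeated games with imperfect monitoring. These are the likelihood-ratio bound of Abreu, Milgrom and Pearce [11] and the recursive construction of continuation values of Abreu, Pearce and Stacchetti [12]. The new difficulty is that the effect of a move is still hidden when the next move is made. This overlap produces the factor two.

## 2 Model

Players $X$ and $Y$ cooperate (C) or defect (D) simultaneously in rounds $t=0,1,\dots$. As in [3], we normalize $(R,P)=(1,0)$ and assume
$$S<0,\qquad T>1,\qquad \theta\equiv T+S<2 .$$
The case $\theta=1$ is the donation game, with benefit $T$ and cost $-S$. If $u_i(t)$ is the payoff of player $i$ in round $t$, its average payoff is $s_i=(1-\delta)\,\mathbb E\sum_t\delta^tu_i(t)$, where $0<\delta<1$.

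Player $X$ uses a fixed memory-one strategy $\mathbf p=(p_0;p_1,p_2,p_3,p_4)$. The entries are its cooperation probabilities in the first round and after CC, CD, DC and DD, where the move of $X$ is written first. We always assume $\mathbf p\in(0,1)^5$, which holds as soon as the moves of $X$ are subject to errors.

The strategy is pcZD if, for some $\phi>0$, $\chi\ge1$ and $\kappa$,
$$
\begin{aligned}
\delta p_1+(1-\delta)p_0&=1-\phi(\chi-1)(1-\kappa),\\
\delta p_2+(1-\delta)p_0&=1-\phi(\chi T-S-(\chi-1)\kappa),\\
\delta p_3+(1-\delta)p_0&=\phi(T-\chi S+(\chi-1)\kappa),\\
\delta p_4+(1-\delta)p_0&=\phi(\chi-1)\kappa .
\end{aligned}\tag{1}
$$
These equations imply $p_1>p_2$ and $p_3>p_4$. They enforce $s_X-\kappa=\chi(s_Y-\kappa)$ against every strategy of $Y$, whatever its memory [13, 14].

We call $\mathbf p$ reactive if $p_1=p_3$ and $p_2=p_4$. Solving Eq. (1) shows that, in the donation game, a reactive $\mathbf p$ is pcZD exactly when $\delta(p_1-p_2)T>-S$.

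Let $z_t$ and $e_t$ be the moves of $X$ and $Y$, coded as 0 for C and 1 for D. A *history* is a word $h=z_0\cdots z_{t-1}$, of length $|h|=t$. A *reactive strategy* of $Y$ is a function $f$ that assigns to each history a probability $f(h)\in[0,1]$ of **defecting** in round $|h|$. It is *reactive-$n$* if $f(h)$ depends only on the last $n$ letters whenever $|h|\ge n$. It has *finite memory* if it is reactive-$n$ for some $n$. Unconditional cooperation (ALLC) is $f\equiv0$.

Put $c_0=2-\theta$ and $c_1=1$. Checking the four outcomes gives
$$\frac{(1-S)u_X(t)+(T-1)u_Y(t)}{T-S}=1-c_{z_t}e_t .$$
Define
$$J(f)=\mathbb E\sum_t\delta^tc_{z_t}e_t,\qquad \ell(f)=(1-\delta)J(f).$$
Averaging the identity and using the enforced relation, we obtain
$$s_Y(f)=s_Y(\mathrm{ALLC})-\frac{T-S}{(1-S)\chi+T-1}\,\ell(f).\tag{2}$$
Thus, improving $s_Y$ is the same as reducing $J$. In the donation game, $\ell$ is the discounted rate at which $Y$ defects.

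## 3 Result

We measure distances between reactive strategies in the supremum norm. Following [2], an *adapting path* is a continuous path along which $s_Y$ strictly increases and which cannot be prolonged. The path may use all reactive strategies, so $Y$ is free to lengthen its memory.

**Definition 1.** A reactive strategy $f$ is *stationary* if no change of a single value $f(h)$ increases $s_Y$.

A *trap* is a strategy $f\ne\mathrm{ALLC}$ with values in $\{0,1\}$ that has the following property. At every strategy $g$ in some ball around $f$, and for every $h$, the derivative $\partial s_Y/\partial g(h)$ is negative if $f(h)=0$ and positive if $f(h)=1$.

We will see that $s_Y$ is affine in each $f(h)$. Hence, the end point of an adapting path is stationary. A trap is a strict local maximum, as one sees by moving the coordinates one at a time, and so it is such an end point.

**Theorem 1.** *Let $T+S=1$, and let $\mathbf p\in(0,1)^5$ be a reactive pcZD strategy. Put $\alpha=1-p_1$, $\beta=1-p_2$ and*
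$$\ell^*=\max\left\{0,\;1-\frac{\beta}{(1+\delta)(\beta-\alpha)}\right\}<\frac12 .$$

*(i) Every stationary strategy satisfies $\ell\le\ell^*$. In particular, if $\beta\le2\alpha$, ALLC is the only stationary strategy.*

*(ii) If $\beta>2\alpha$, there is $\delta_0<1$, depending only on $\alpha$ and $\beta$, such that the following holds for $\delta>\delta_0$. The values of $\ell$ at stationary strategies form exactly the interval $[0,\ell^*]$, where $\ell^*>0$. The values of $\ell$ at traps with finite memory are dense in this interval.*

The next theorem shows that both kinds of behavior occur beyond the donation game.

**Theorem 2.** *Let $\mathbf p\in(0,1)^5$ be a pcZD strategy.*

*(i) For any $T+S<2$, ALLC is the only stationary strategy if*
$$2Q\,(p_3-p_4)\le1-p_4,\qquad Q\equiv\max\{1,\,2-T-S\}\cdot\max\left\{2,\frac{1-p_2}{1-p_1}\right\}.\tag{3}$$
*For every $\chi>1$ and $\kappa\in(0,1)$, this condition is met by taking $\phi$ small and then $\delta$ close to 1.*

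*(ii) If $0<T+S<2$, there is $\varepsilon>0$, depending only on $T$ and $S$, with the following property. Whenever $p_1,p_3,\delta>1-\varepsilon$ and $p_2,p_4<\varepsilon$, there is a trap that can be played by a finite automaton.*

*Consequently, let $0<T+S<2$ and $\kappa\in(0,1)$, and take $\chi>1$ close to 1 and then $\delta$ close to 1. The same relation $s_X-\kappa=\chi(s_Y-\kappa)$ is enforced both by a strategy of type (i) and by a strategy of type (ii).*

These results apply to the gradient rule used in [3],
$$f^{k+1}(h)=\max\left\{0,\min\left\{1,\;f^k(h)+\nu\,\frac{\partial s_Y}{\partial f(h)}(f^k)\right\}\right\}.\tag{4}$$

**Corollary 1.** *Let $\mathbf p\in(0,1)^5$ be pcZD, and let $\nu>0$ be sufficiently small. From every initial strategy, $\ell(f^k)$ converges to the value of $\ell$ at a stationary strategy. If ALLC is the only stationary strategy, then $f^k\to\mathrm{ALLC}$ pointwise. Every trap attracts all initial strategies in a ball around it.*

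The factor two has a simple source. Suppose that $Y$ defects twice in a row, repeats this test from time to time, and stops for good once both defections are punished. A test costs two defections and succeeds with probability $\beta^2$. If $Y$ drops one of the defections, it still makes the other, because it has no record of the change. The test then costs one defection and succeeds with probability $\alpha\beta$. Without discounting, the expected total costs are $2/\beta^2$ and $1/(\alpha\beta)$. Thus, dropping one defection is harmful exactly when $\beta>2\alpha$.

The proof shows that no other use of the history can lower this threshold. We first compute the gradient and derive an upper bound on $J$. We then construct one trap with finite memory and use it as a building block to approach every value up to the bound. Finally, we treat general games by evaluating continuation costs under altered beliefs.

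## 4 Proof

### 4.1 The gradient

Write
$$(\alpha_0,\beta_0,\alpha_1,\beta_1)=(1-p_1,\,1-p_2,\,1-p_3,\,1-p_4),\qquad \rho_z=\beta_z-\alpha_z>0 .$$
Given $h$, the two moves in round $|h|$ are independent. Hence, the probability $\pi(h)$ that $X$ defects after $h$ satisfies
$$\pi(\varnothing)=1-p_0,\qquad \pi(hz)=\alpha_z+\rho_zf(h).$$
Every history has a positive probability $\Pr(h)$.

For a real number $\gamma$, put $w_\gamma(1)=\gamma$, $w_\gamma(0)=1-\gamma$ and $c(\gamma)=\sum_zw_\gamma(z)c_z$. For $|h|=t$, define
$$V(h)=\mathbb E\Big[\sum_{k\ge0}\delta^kc_{z_{t+k}}e_{t+k}\;\Big|\;h\Big],\qquad U(hz)=c_zf(h)+\delta V(hz),$$
$$\sigma(h)=U(h0)-U(h1),\qquad W_\gamma(h)=\sum_zw_\gamma(z)U(hz)=U(h0)-\gamma\sigma(h).$$
Then $J=V(\varnothing)$ and $V(h)=W_{\pi(h)}(h)$. Substituting the formula for $\pi(hz)$ gives
$$V(h)=f(h)G(h)+\delta\sum_zw_{\pi(h)}(z)\,W_{\alpha_z}(hz),\tag{5}$$
where
$$G(h)=c(\pi(h))-\delta\sum_zw_{\pi(h)}(z)\,\rho_z\,\sigma(hz).\tag{6}$$
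None of $\Pr(h)$, $\pi(h)$ and $U(hzz')$ depends on $f(h)$. Thus, $J$ is affine in $f(h)$, with slope $\delta^{|h|}\Pr(h)G(h)$. The quantity $G(h)$ is the conditional cost of defecting rather than cooperating at $h$.

We call a $\{0,1\}$-valued strategy *firm* if, for some $\varepsilon>0$, we have $G(h)\le-\varepsilon$ wherever $f(h)=1$ and $G(h)\ge\varepsilon$ wherever $f(h)=0$.

The function $V$ is the fixed point of a $\delta$-contraction whose coefficients are Lipschitz in $f$. Therefore, $V$ and $G$ are Lipschitz in $f$ in the supremum norm, and the signs of $G$ persist in a ball around a firm strategy. Moreover, because of discounting, $J$ and each $G(h)$ are continuous under pointwise convergence of $f$. We obtain the following lemma.

**Lemma 1.** *A strategy $f$ is stationary if and only if $f(h)G(h)\le0\le(1-f(h))G(h)$ for all $h$. The stationary strategies form a compact set under pointwise convergence. Every firm strategy other than ALLC is a trap.*

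### 4.2 The upper bound in Theorem 1

In this subsection and the next, $c_0=c_1=1$, $\alpha_z=\alpha$, $\beta_z=\beta$ and $\rho_z=\rho\equiv\beta-\alpha$.

Let $f$ be stationary, and put $M=\sup_hV(h)$, so that $U\le1+\delta M$. If $f(h)=0$, then $V(h)\le\delta M$. If $f(h)>0$, then $G(h)\le0$, which means
$$\delta\sum_zw_{\pi(h)}(z)\,\sigma(hz)\ge\frac1\rho .$$
In this case, Eq. (5) gives
$$V(h)\le\delta\sum_zw_{\pi(h)}(z)\big[U(hz0)-\alpha\sigma(hz)\big]\le\Phi(M),\qquad \Phi(v)\equiv\delta^2v+\delta-\frac\alpha\rho .$$
Hence, $M\le\max\{\delta M,\Phi(M)\}$, which proves the following lemma.

**Lemma 2.** *Every stationary strategy satisfies $J\le\max\{0,M^*\}$, where*
$$M^*=\frac{\delta-\alpha/\rho}{1-\delta^2}$$
*is the fixed point of $\Phi$.*

We have $(1-\delta)M^*=1-\beta/((1+\delta)\rho)$, which is negative if $\beta\le2\alpha$. Also, $J=0$ only for ALLC. This proves Theorem 1(i).

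### 4.3 The upper bound is attained

Now let $\beta>2\alpha$, so that $\alpha<1/2$. In Appendix A, we turn the test described in Section 3 into a strategy with finite memory. The outcome is as follows.

**Lemma 3.** *For every $v_0>0$, there is $\delta_1(\alpha,\beta,v_0)<1$ such that, for $\delta>\delta_1$, there is a firm strategy $F$ that has finite memory, ignores $z_0$, and satisfies $J(F)>v_0$.*

We fix $v_0=v_0(\alpha,\beta)$ below and take $\delta>\max\{\delta_1,3/4\}$.

Let $\mathcal F$ be the set of firm strategies that ignore $z_0$ and agree with $F$ on all sufficiently long histories. Its members have finite memory. Put $\mathcal V=J(\mathcal F)$, and for $v\in\mathcal V$ let $F_v$ be a member with $J(F_v)=v$. By Lemma 2,
$$v\le M^*,\qquad(1-\delta)v<\tfrac12,\qquad(1-\delta^2)v<1\qquad(v\in\mathcal V).\tag{7}$$

We say that $f$ *restarts with $F_v$ at $h$* if $f(hh')=F_v(h')$ for all $h'$. The past then affects the continuation only through the distribution of a letter that is ignored. Hence, the values of $V$ and $G$ at $hh'$ equal those of $F_v$ at $h'$.

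Consider a pure strategy that ignores $z_0$, is specified on a finite binary tree, and restarts with a member of $\mathcal F$ at each leaf. It agrees with $F$ on long histories. It therefore belongs to $\mathcal F$ if $G$ has the correct strict sign at the finitely many inner nodes. To check this, we write Eq. (6) as
$$G(h)=1-\delta^2\rho\sum_zw_{\pi(h)}(z)\,\Delta(hz),\qquad\Delta(h)\equiv V(h0)-V(h1),\tag{8}$$
and note that $\Delta=0$ at every leaf.

**Two elementary constructions.** First, cooperate at $\varnothing$ and restart with $F_v$ at both 0 and 1. Then $G(\varnothing)=1$, so
$$v\in\mathcal V\ \Longrightarrow\ \delta v\in\mathcal V.\tag{9}$$
Second, cooperate at $\varnothing$ and at each $z\in\{0,1\}$, and restart with $F_x$ at $z0$ and with $F_y$ at $z1$. Then $G(z)=1$ and $G(\varnothing)=1-\delta^2\rho(x-y)$, so
$$x,y\in\mathcal V,\ \ x-y\le1\ \Longrightarrow\ \delta^2\big((1-\alpha)x+\alpha y\big)\in\mathcal V.\tag{10}$$

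**Filling an interval.** We claim that the closure $\overline{\mathcal V}$ satisfies
$$[0,\,v-1/\alpha]\subset\overline{\mathcal V}\qquad(v\in\mathcal V,\ v\ge1/\alpha).\tag{11}$$
Let $D$ be the largest distance from a point of this interval to $\mathcal V$. By Eqs. (7) and (9), $D<1/2$ and $0\in\overline{\mathcal V}$.

Take $a>0$ in the interval. Let $y$ be the largest of $v,\delta v,\delta^2v,\dots$ with $\delta^2\alpha y\le a$, and define $x\ge0$ by
$$a=\delta^2((1-\alpha)x+\alpha y).$$
The inequality $x\le a$ is equivalent to $(1-\delta^2+\delta^2\alpha)a\le\delta^2\alpha y$. We verify it in two cases.

- If $y=v$, the left side is at most $\delta^2\alpha v+(1-\delta^2)v-1$, and Eq. (7) applies.
- If $y<v$, then $a<\delta\alpha y$ by maximality. Moreover, $1-\delta^2+\delta^2\alpha\le\delta$, because $\alpha<1/2$ and $\delta\ge3/4$.

Thus, $x$ lies in the interval. Also, $x\le a\le(1-\alpha)x+\alpha y$ gives $x\le y$. We may therefore approximate $x$ by elements of $\mathcal V$ and apply Eq. (10). This shows that $a$ is within $\delta^2(1-\alpha)D$ of $\mathcal V$. Hence, $D=0$.

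**Approaching the bound.** Let $m=\lceil2/\alpha\rceil$, $v\in\mathcal V$ and $u=(1-\delta)v<1/2$. Choose any $d_1$ with
$$\frac1{\delta^2\rho}<d_1\le\frac1{\delta^2\rho}+\frac1{\delta^2\alpha\beta},$$
and define $d_2,\dots,d_{m+1}$ by
$$\delta\beta d_{j+1}=d_j+1-u\quad(1\le j<m),\qquad\delta\beta d_{m+1}=d_m-u .$$
We have $d_1>1$ and $d_{j+1}>d_j+1/2$ for $j<m$. It follows that
$$\beta d_j>d_1\quad(2\le j\le m+1),\qquad d_{m+1}>d_1+\frac{m-2}{2}>\frac1\alpha.\tag{12}$$
Because $\delta\ge3/4$, the number $d_{m+1}$ is bounded by a constant that depends only on $\alpha$ and $\beta$. We take this constant as $v_0$. If $v\ge v_0$, then $y\equiv v-d_{m+1}$ belongs to $\overline{\mathcal V}$ by Eq. (11).

Suppose first that $y\in\mathcal V$. For both values of $z$, consider the following strategy, where $1^j$ denotes a run of $j$ ones.

- Defect at $\varnothing$ and at $z1^j$ for $0\le j<m$.
- Cooperate at $z1^m$.
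- Restart with $F_v$ at $z1^j0$ for $0\le j\le m$.
- Restart with $F_y$ at $z1^{m+1}$.

We have $\pi(z1^j)=\beta$ for $0\le j\le m$. Backward induction gives $V(z1^j)=v-d_j$ for $1\le j\le m+1$, and so $\Delta(z1^j)=d_{j+1}$ for $0\le j\le m$. By Eqs. (8) and (12),
$$G(\varnothing)=1-\delta^2\rho d_1<0,\qquad G(z1^j)=1-\delta^2\rho\beta d_{j+2}<0\quad(0\le j<m),\qquad G(z1^m)=1 .$$
The strategy is therefore in $\mathcal F$, and its cost is
$$J=1+\delta+\delta^2v-\delta^2\beta d_1=\Phi(v)-\delta^2\beta\Big(d_1-\frac1{\delta^2\rho}\Big).$$
If $y$ lies only in $\overline{\mathcal V}$, we approximate it by elements of $\mathcal V$. The finitely many strict inequalities persist, and the cost converges to the same value. Varying $d_1$, we obtain
$$[\Phi(v)-1/\alpha,\ \Phi(v)]\subset\overline{\mathcal V}\qquad(v\in\mathcal V,\ v\ge v_0).\tag{13}$$

Let $v$ tend to $\bar v=\sup\mathcal V$, which exceeds $v_0$ by Lemma 3. Equation (13) gives $\Phi(\bar v)\le\bar v$, that is, $\bar v\ge M^*$. By Eq. (7), $\bar v=M^*$. Equations (11) and (13) now yield the following lemma.

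**Lemma 4.** *The set $\mathcal V$ is dense in $[0,M^*]$.*

By Lemma 1, the firm strategies with $J>0$ are traps, and the values of $J$ at stationary strategies form a closed set. Together with Lemmas 2 and 4, this proves Theorem 1(ii). ∎

### 4.4 Slowly reacting strategies

We return to a general pcZD strategy. Condition (3) reads $\rho_1Q\le\beta_1/2$, where $Q=\max\{1,c_0\}\max\{2,\beta_0/\alpha_0\}$.

Let $f$ be stationary. For a nonempty history $h$, call the pair $(h,\gamma)$ *admissible* if

- $h$ ends in 0 and $\alpha_0\le\gamma\le\pi(h)$, or
- $h$ ends in 1 and $\beta_1/2\le\gamma\le\pi(h)$.

The pair $(h,\pi(h))$ is always admissible, because $\alpha_1=\beta_1-\rho_1\ge\beta_1/2$. Let $Z$ be the supremum of $W_\gamma(h)$ over admissible pairs. It is finite and nonnegative.

Fix an admissible pair, and put $\pi=\pi(h)$ and $\lambda=f(h)c(\gamma)/c(\pi)$. Lemma 1 gives $\lambda G(h)\le0$. Moreover,
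$$W_\gamma(h)=f(h)c(\gamma)+\delta\sum_zw_\gamma(z)W_{\pi(hz)}(hz).$$
Subtracting $\lambda G(h)$ cancels the first term. By Eq. (6),
$$W_\gamma(h)\le W_\gamma(h)-\lambda G(h)=\delta\sum_zw_\gamma(z)\,W_{\gamma_z}(hz),\tag{14}$$
where
$$\gamma_z=\alpha_z+f(h)\rho_z(1-\xi_z),\qquad\xi_z=\frac{c(\gamma)\,w_\pi(z)}{c(\pi)\,w_\gamma(z)} .$$

We check that both pairs $(hz,\gamma_z)$ are admissible. First, $\gamma_z\le\pi(hz)$ because $\xi_z>0$. Next, $c(x)/(1-x)$ is increasing and $\gamma\le\pi$, so $\xi_0\le1$ and $\gamma_0\ge\alpha_0$. Finally,
$$\frac{c(\gamma)}{c(\pi)}\le\max\{1,c_0\},\qquad\frac\pi\gamma\le\max\Big\{2,\frac{\beta_0}{\alpha_0}\Big\}.$$
Thus, $\xi_1\le Q$ and $\gamma_1\ge\beta_1-\rho_1Q\ge\beta_1/2$.

Equation (14) now gives $Z\le\delta Z$, so $Z=0$. Therefore, $V(h)=0$ and $f(h)=0$ for every nonempty $h$. Then $G(\varnothing)=c(\pi(\varnothing))>0$, and hence $f(\varnothing)=0$ as well.

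It remains to show that condition (3) can be met. Fix $\chi>1$ and $\kappa,p_0\in(0,1)$, and set $\delta=1$ in Eq. (1). For small $\phi$, we have $\mathbf p\in(0,1)^5$, and $Q$ does not depend on $\phi$. As $\phi\to0$, both $p_3-p_4$ and $p_4$ tend to zero. Thus, condition (3) holds strictly for small $\phi$, and it persists for $\delta$ close to 1. This proves Theorem 2(i). ∎

### 4.5 Strategies near tit-for-tat

Consider the following *block strategy*. Player $Y$ cooperates in rounds $3j$ and defects in rounds $3j+1$ and $3j+2$. Block $j$ *succeeds* if $z_{3j+2}=z_{3j+3}=1$. After the first success, $Y$ cooperates forever.

This strategy is a finite automaton. The value $G(h)$ is determined by the state of the automaton and the previous moves of both players, so it is one of finitely many functions of $(\mathbf p,\delta)$.

Near the point $\delta=1$, $(p_1,p_2,p_3,p_4)=(1,0,1,0)$, each new block succeeds with probability at least $1/4$. The series that define these functions therefore converge uniformly. Hence, the functions are continuous at that point, uniformly in $p_0$.

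At that point, $X$ copies the previous move of $Y$. A new block costs $c_0+c_1$ and succeeds. Table 1 lists the resulting values of $G$.

**Table 1.** Values of $G$ for the block strategy against tit-for-tat at $\delta=1$. All rows except the last refer to histories at which no success has been observed.

| Round | Move of $Y$ | Cost if D | Cost if C | $G$ |
|---|---|---|---|---|
| $0$ | C | $c(1-p_0)+2c_1$ | $c_0+c_1$ | $p_0+(1-p_0)\theta$ |
| $3j+1$ | D | $c_0+c_1$ | $2c_0+c_1$ | $-c_0$ |
| $3j+2$ | D | $c_1$ | $c_0+c_1$ | $-c_0$ |
| $3j+3$, with $z_{3j+2}=1$ | C | $c_1$ | $0$ | $1$ |
| $3j+3$, with $z_{3j+2}=0$ | C | $3c_1$ | $c_0+c_1$ | $\theta$ |
| after a success | C | $c(\pi(h))$ | $0$ | $c(\pi(h))$ |

For $0<\theta<2$, every entry has the required strict sign. The block strategy is therefore firm near this point, and Lemma 1 proves Theorem 2(ii).

For the last assertion of Theorem 2, we may assume $\varepsilon<1$. Take $\phi=(1-\varepsilon/2)/(T-S)$ and $\delta=1$ in Eq. (1). As $\chi\downarrow1$, the vector $(p_1,\dots,p_4)$ tends to $(1,\varepsilon/2,1-\varepsilon/2,0)$ from within $(0,1)^4$. Thus, the hypotheses of part (ii) hold for $\chi$ close to 1 and then $\delta$ close to 1. Part (i) supplies the other strategy for the same $\chi$, $\kappa$ and $\delta$. ∎

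Corollary 1 is proved in Appendix B.

## 5 Numerical examples

The following values come from closed formulas. In the setting of Theorem 1, the cost of the block strategy at the first defection of a block is
$$A=\frac{1+\delta}{1-\delta^3(1-\beta^2)} .$$
We have $G=1-\rho\beta\delta^3A$ at the first defection, $G=1-\rho\beta\delta^2A$ at the second, and $G=1$ elsewhere. Its defection rate is $\ell=(1-\delta)\delta A$.

Take $(T,S)=(1.5,-0.5)$, $\delta=0.9$ and $\mathbf p=(0.5;0.9,0.1,0.9,0.1)$. The two negative values of $G$ are approximately $-0.158$ and $-0.286$, so the block strategy is a trap. Its defection rate is about $0.198$, and it earns about $0.675$ instead of the maximum $0.79$. No stationary strategy has a defection rate above $\ell^*\approx0.408$.

In the same game, $\mathbf p=(0.5;0.5,0.1,0.5,0.1)$ is also pcZD. It has $\beta=0.9\le2\alpha=1$, so it leaves only ALLC.

Next, let $X$ play tit-for-tat with error rate $\epsilon>0$ in a donation game, and suppose that the resulting strategy is pcZD. Then $\alpha=\epsilon$ and $\beta=1-\epsilon$. Traps exist for $\delta$ close to 1 exactly when $\epsilon<1/3$. In that case, the largest stationary defection rate tends to $(1-3\epsilon)/(2-4\epsilon)$ as $\delta\to1$.

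## 6 Discussion

We asked whether a pcZD strategy leads a reactive player to cooperation when that player may use arbitrarily long memory. For reactive pcZD strategies in donation games with $\delta$ close to 1, the answer is decided by the ratio $\beta/\alpha$. Reliable punishment makes cooperation more profitable, but it also gives the learner a reliable trace of its own forgotten moves. The learner can then reward itself for defecting.

The threshold has a simple consequence for the benefit-to-cost ratio. The inequality $\beta\le2\alpha$ forces $\rho<1/2$, whereas positive correlation requires $\delta\rho T>-S$. Thus, if the benefit is at most twice the cost, every reactive pcZD strategy in $(0,1)^5$ has traps for $\delta$ close to 1. Theorem 2(i) shows that $X$ can still avoid them by conditioning on its own move and reacting slowly.

The traps do not rely on histories that are never reached. Every history has positive probability, and the gradient has a strict sign in every coordinate. Small implementation errors by $Y$ keep its effective strategy inside the ball of Definition 1, so they do not change these signs. A reactive-$n$ trap also attracts gradient ascent in the finite-dimensional space of reactive-$n'$ strategies for every $n'\ge n$. This is because the derivative with respect to a shared probability is a sum of terms of one sign.

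Three questions remain.

1. Our uniqueness results allow $Y$ to lengthen its memory. One extra round suffices to leave any nonstationary reactive-$n$ strategy, since its $G(h)$ depends only on the last $n+1$ letters. We have not excluded additional stationary points when $n$ is frozen.
2. The memory used in Appendix A grows as $\delta\to1$. We have not determined the shortest memory of a trap, the smallest $\delta_0$, or the probability of reaching a trap from a random initial strategy.
3. For pcZD strategies outside the setting of Theorem 1, Theorem 2 gives sufficient conditions on both sides but no exact boundary.

## Appendix A Proof of Lemma 3

Choose $L\ge1$ so large that $B\equiv2/(\beta^2\omega)>v_0+2$, where $\omega=(1-\alpha)^L$.

Call a time $\tau\ge3$ a *cue* if $z_{\tau-2}z_{\tau-1}z_\tau=001$. The cue *succeeds* if
$$z_{\tau-2}\cdots z_{\tau+L+3}=001\ast11\,0^L,$$
where $\ast$ is arbitrary. Two cues are at least three rounds apart. A successful cue $\tau$ is followed by no other cue up to time $\tau+L+3$. Thus, whenever a cue occurs, the outcome of every earlier cue is already known.

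Given a large integer $N$, call a cue $\tau$ *idle* if some cue in $[\tau-N,\tau)$ succeeds, and *live* otherwise. Let $F$ defect in the two rounds after each live cue and cooperate in all other rounds. This strategy ignores $z_0$ and is reactive-$(N+5)$.

### A.1 Removing the time limit

Fix a history $h$ of length $t$. Call a success *old* if its whole pattern lies in $h$, and *new* otherwise. Let $t^*$ be $N$ plus the time of the last cue with an old success, and put $t^*=-\infty$ if there is none.

Let $F^h$ be the same as $F$, except that a new success makes all later cues idle. A new success has $\tau\ge t-L-3$. Hence, $F^h$ and $F$ agree on every continuation of $h$ through round $t+N-L-3$. Their values of $V(h)$, and their values of $G(h)$, differ by at most
$$2\delta^{N-L-3}/(1-\delta).\tag{15}$$

We now study $F^h$. Given $h$, the letters $z_t$ and $z_{t+1}$ are independent. Equation (6) therefore becomes
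$$G(h)=1-\rho(K_0-K_1),\qquad K_j=\mathbb E\Big[\sum_{k\ge1}\delta^ke_{t+k}\;\Big|\;h,\ z_{t+1}=j\Big].$$

### A.2 Signs at $\delta=1$

Cues recur almost surely. A live cue causes two defections and succeeds with probability $\beta^2\omega$. If it fails, the next cue is live. Thus, the expected number of defections from a live cue onward is $B$.

**Case $F(h)=1$.** There is a live cue $\tau\in\{t-1,t-2\}$. The letter $z_{t+1}$ is one of $z_{\tau+2}$ and $z_{\tau+3}$, and the other equals 1 with probability $\beta$. Hence, $K_0-K_1=\beta\omega B=2/\beta$, and
$$G(h)=1-2\rho/\beta<0 .$$

**Case $F(h)=0$.** Let $\tau'$ be the first cue later than $\max\{t^*,t-1\}$. Player $Y$ cooperates in rounds $t,\dots,\tau'$. Up to $\tau'$, we may therefore generate $z_{t+1},z_{t+2},\dots$ as independent letters that equal 1 with probability $\alpha$. The cue $\tau'$ is live unless a new success occurs at a cue $\tau\le\max\{t^*,t-1\}$. This event is decided by time $\tau'$, so its probability can be computed from the independent sequence.

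Use the same $z_t,z_{t+2},z_{t+3},\dots$ for both values of $z_{t+1}$. Let $E_j$ be the event that such a success occurs when $z_{t+1}=j$. Then $K_j=B(1-\Pr(E_j))$, and so
$$K_0-K_1\le B\Pr(E_1\setminus E_0).\tag{16}$$
On $E_1\setminus E_0$, a successful pattern uses $z_{t+1}$ as one of its three prescribed ones. Its cue is therefore $t-2$, $t-1$ or $t+1$.

- At most one of $t-2$ and $t-1$ is a cue, and it is idle because $F(h)=0$. Its other required one thus has probability $\alpha$, and its final zeros have probability $\omega$.
- A success at $t+1$ has probability at most $\alpha^2\omega$.

Using $\alpha\rho\le\beta^2/4$ and $\alpha<1/2$, we obtain
$$\rho(K_0-K_1)\le\rho B\omega(\alpha+\alpha^2)=\frac{2\alpha\rho(1+\alpha)}{\beta^2}<\frac34 .$$
Thus, $G(h)>1/4$.

### A.3 Discounting

If $t^*\ge t+3$, we are in the second case, and the three letters of the cue $\tau'$ do not include $z_{t+1}$. Hence, $\tau'$ is the same in the two coupled sequences. The discounted cost from a live cue does not depend on the past and is at most $B$. Therefore, Eq. (16) and the bound $G(h)>1/4$ hold for every $\delta$.

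If $t^*\le t+2$, the future under $F^h$ is determined in distribution by the last $L+6$ letters of $h$ (all of $h$ if it is shorter) and by $\max\{t^*-t,-4\}$. There are finitely many possibilities, and they do not depend on $N$. In each of them, $K_0$ and $K_1$ converge to their finite undiscounted values as $\delta\to1$. Similarly, the cost of $F^\varnothing$ converges to $B$.

Consequently, there are $\delta_1<1$ and $\varepsilon>0$, independent of $h$ and $N$, with the following property. For $\delta>\delta_1$, the value $G(h)$ under $F^h$ has the required sign with margin $\varepsilon$, and $J(F^\varnothing)>B-1$.

Given such a $\delta$, choose $N$ so that the bound (15) is less than $\min\{\varepsilon/2,1\}$. Then $F$ is firm and $J(F)>v_0$. ∎

## Appendix B Proof of Corollary 1

By Eq. (2), rule (4) is projected gradient descent on $J$, with a step size $\nu'$ proportional to $\nu$.

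Write $J=\sum_t\delta^tJ_t$, where $J_t=\mathbb E[c_{z_t}e_t]$, and move along a segment $f+s\zeta$ of strategies. Each differentiation in $s$ replaces the distribution of one of $e_0,\dots,e_t$ by a signed measure of total mass at most $2\|\zeta\|_\infty$. Hence,
$$\Big|\frac{d^2J}{ds^2}\Big|\le\Lambda\|\zeta\|_\infty^2,\qquad\Lambda=4\max\{c_0,c_1\}\sum_tt(t+1)\delta^t<\infty .$$
For $\zeta=f^{k+1}-f^k$, each coordinate satisfies $\zeta(h)\,\partial J/\partial f(h)\le-\zeta(h)^2/\nu'$. Taylor's theorem gives
$$J(f^{k+1})\le J(f^k)-\Big(\frac1{\nu'}-\frac\Lambda2\Big)\|\zeta\|_\infty^2 .$$
If $\nu'<2/\Lambda$, then $J(f^k)$ converges and the steps tend to zero. By continuity, every pointwise limit point is a fixed point of rule (4), and so it is stationary. Such limit points exist by compactness. This proves the first two assertions.

Inside the ball around a trap, every coordinate moves monotonically toward the trap. The iterates therefore stay in the ball and converge pointwise to a fixed point in it. The strict signs in Definition 1 force this point to be the trap. ∎
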